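# Extrapolation Horizons: Exact Exponents for Predicting Heavy-Load Steady States from Light-Load Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A Continuous Time Markov Chain (CTMC) driven by Poisson arrivals is sampled in steady state at light loads. We determine how well its steady state at a heavier load can be predicted when its rates, structure and size are unknown, and only a geometric ergodicity bound is given. The minimax error from $n$ samples is $n^{-\alpha/2+o(1)}$, where $\alpha$ is a harmonic measure in a planar domain computed from the relaxation rate. Maximum likelihood attains this exponent however many parameters the model has, and so does a ridge regression that fits no chain. If the chain is known to relax at rate $\delta_0$ only on the training loads $[a,b]$, there is a sharp horizon $x_+>b$, given by $x_+\log(x_+/b)-x_++b=\delta_0$. Below it the error decays polynomially, and above it the minimax error does not tend to zero. The proof shows that steady states continue meromorphically to the domain, with bounds independent of the number of states, and constructs chains that match the resulting rate.

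## 1 Introduction

*How much does a lightly loaded system reveal about its behavior under a load it has never carried?*

Gao, Zahran, Sheoran, Fahmy and Ribeiro (2020) raised this question for capacity planning. They fit a parametric CTMC to aggregate light-load counts with a stochastic gradient method, $\infty$-SGD, and use it to predict overload. Their experiments often extrapolate well, in one case with 210 free rates. Their theory concerns the gradient estimator. It leaves open when the data determine the heavy-load answer, how many samples are needed, and how far the load can be raised.

We answer these questions under geometric ergodicity, the standard stability condition for queues.

**Remark 1** (Which inductive bias is needed?). Gao et al. stress that more data reduce extrapolation error only under a modeling assumption, and theirs is a parametric form for the rates. We show that Poisson arrivals and a bound on relaxation under light load already suffice, up to an explicit horizon and no further.

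**Contributions.** We find the exact minimax exponent of steady-state extrapolation, and two estimators that attain it (Theorem 1). We locate the load beyond which light-load data stop being sufficient (Theorem 2). Both rest on a continuation theorem for stationary distributions that does not depend on the size of the chain (Proposition 1).

## 2 Preliminaries

**Load-driven chains.** Let $\mathbb S$ be a finite state space. At load $x>0$ the transition rate matrix is
$$Q(x)=A+x(R-I),$$
where $A$ is a rate matrix and $R$ is a stochastic matrix. Thus requests arrive at rate $x$ and move the state according to $R$, while $A$ describes everything else. The M/M/$m$/$K$, M/M/Multiple/$K$ and Upper Triangular models of Gao et al. have this form. Write $P_x^t=e^{tQ(x)}$, and let the row vector $\pi_x$ be the steady state.

**Relaxation.** Training loads lie in $\Lambda=[a,b]$, where $0<a<b$. The target load is $x^\star>b$. For $V:\mathbb S\to[1,\infty)$ put
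$$\|M\|_V=\max_i V_i^{-1}\sum_j|M_{ij}|V_j .$$

**Definition 1** (Mixing class). Let $J$ be an interval with $\Lambda\subseteq J\subseteq(0,\infty)$. A *profile* is a function $\delta$ that is positive, concave and bounded on $J$, and zero on the rest of $(0,\infty)$. Put $\bar\delta=\sup\delta$.

A *system* is a tuple $(\mathbb S,A,R,\ell)$ with a labeling $\ell:\mathbb S\to\{1,\dots,d\}$. It belongs to $\mathcal M(\delta,C)$ if some $V\ge1$ satisfies
$$\pi_yV\le C,\qquad \|P_y^t-\mathbf 1\pi_y\|_V\le Ce^{-\delta(y)t}\qquad(y\in J,\ t\ge0).\tag{1}$$

Throughout, $d\ge2$ and $C\ge4$ are fixed. There is no bound on $|\mathbb S|$, on the rates or on $V$, and nothing is assumed at loads outside $J$. The transition graph is the same at all positive loads, so (1) makes $\pi_x$ unique for every $x>0$. One class contains the M/M/1/$K$ queues for all $K$ (Supplementary Material A1).

**Learning task.** The label is what the log records. For example, each logged state may have its own label, with one more label shared by all unlogged overload states. Put $f_j(x)=\pi_x(\ell=j)$.

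*Training data:* The learner picks loads $X_1,\dots,X_n\in\Lambda$, possibly adaptively. For each it sees the label $Y_i$ of a fresh sample from $\pi_{X_i}$.

*Risk:*
$$\mathcal R_n(x^\star)=\inf_{\text{learners}}\ \sup_{\mathcal M(\delta,C)}\ \mathbb E\max_j|\hat f_j-f_j(x^\star)|.$$

**The number of unlogged samples must be kept.** The loss of Gao et al. conditions on the logged states and discards this number. Without a parametric model it is indispensable. A chain that rapidly resamples its state from a fixed law can put any mass in $(0,1)$ on unlogged states without changing the conditional law of the logged ones. For the same reason, states that share a label cannot be told apart.

## 3 Related Work

*Learning from steady states.* Kumar et al. (2015) and Bernstein and Sheldon (2016) estimate chains from stationary or aggregate data. Blom and Thiele (2026) derive affine relations among stationary probabilities under low-rank changes of the rates. None of these gives rates for prediction at an unseen load.

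*Dependence on the arrival rate.* Light-traffic derivatives are due to Reiman and Simon (1989). Analyticity and Taylor expansions in the Poisson rate were studied by Zazanis (1992) and by Baccelli and Schmidt (1996). Gong, Nananukul and Yan (1995) fit rational functions to performance curves. Perturbation theory for geometrically ergodic chains treats small changes of the kernel (Kartashov 1996; Ferré, Hervé and Ledoux 2013; Rudolf and Schweizer 2018). We need a global continuation, on a domain that is optimal for the whole class.

*Stable analytic continuation.* It is classical that harmonic measure governs the continuation of a function *assumed* analytic and bounded on a given domain (Demanet and Townsend 2019; Trefethen 2020). Miller (1970) allows poles. A recent preprint, arXiv:2612.45279, derives minimax rates for treatment effects from harmonic measure. We use the same principle. What is new here is that the domain is derived from the dynamics, and that actual chains attain the resulting rate.

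*Simulating functions with coins.* Our hard instances are in the spirit of Bernoulli factories. Nacu and Peres (2005) linked exponential tails of such simulations to analyticity. Other borrowed tools are credited where they are used.

## 4 Extrapolating Steady States without a Parametric Model

Each $f_j$ is a rational function of the load, but its degree is unbounded over the class. We first identify a domain on which these functions are uniformly controlled. We then build matching hard instances and derive the optimal rate.

**Perturbation series do not suffice.** The usual bound on the expansion of $\pi_x$ around $y\in J$ gives a disc with radius of order $\delta(y)/(C\|R-I\|_V)$. The correct domain does not depend on $C$. It can also contain poles of $\pi_x$ (Supplementary Material A2), so an argument that proves analyticity cannot reach all of it.

### 4.1 Solution through Meromorphic Continuation

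**Definition 2** (Extrapolation domain and exponent). For $r\ge0$ let
$$\psi(r)=\inf\big\{\sigma(u-\delta(u))+(1-\sigma)(v-\delta(v)):\ u,v>0,\ \sigma\in[0,1],\ u^\sigma v^{1-\sigma}>r\big\}.$$
This is the largest minorant of $r-\delta(r)$ that is nondecreasing and convex in $\log r$. Set
$$\Omega=\{z\in\mathbb C:\operatorname{Re}z>\psi(|z|)\}.$$
The *exponent* $\alpha=\alpha(x^\star)$ is the probability that planar Brownian motion started at $x^\star$ hits $\Lambda$ before leaving $\Omega$. It is zero if $x^\star\notin\Omega$.

**Proposition 1** (Dimension-free continuation). *For every compact $K\subset\Omega$ there is a constant $c=c(K,\delta,C,a)$ with the following property. For every system in $\mathcal M(\delta,C)$ and every label $j$, there are functions $g,h$, holomorphic near $K$, such that $|g|,|h|\le c$ on $K$ and*
$$f_j(x)=g(x)/h(x),\qquad |h(x)|\ge1/c\qquad\text{for all real }x\in K\text{ with }x\ge a.$$

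The proof is in Supplementary Material B2. The idea is to condition on the number of arrivals. By positivity, (1) controls each conditional transition matrix separately, and these matrices do not depend on the load.

### 4.2 Chains That Attain the Exponent

**Proposition 2** (Hard instances). *For every $\varepsilon>0$ there are $\lambda,c>0$ such that the following holds for all large integers $l$. There is a family of systems in $\mathcal M(\delta,4)$, indexed by $\theta\in[-1,1]$, with common states and labels and with rates affine in $\theta$, for which*
$$\sup_{y\in\Lambda}\mathrm{KL}\big(\pi_y^{+1}\,\|\,\pi_y^{-1}\big)\le4e^{-2\lambda l},\qquad |f_2^{+1}(x^\star)-f_2^{-1}(x^\star)|\ge c\,e^{-(\alpha+\varepsilon)\lambda l}.$$

The proof is in Supplementary Material B3. It encodes a nearly extremal holomorphic function in the steady state of a finite chain that obeys (1).

### 4.3 The Optimal Rate

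Proposition 1 suggests fitting a numerator and a denominator directly. The next estimator is a regularized form of linearized rational fitting (Levy 1959).

**Definition 3** (Rational ridge estimator). Fix a bounded open set $U\subset\mathbb C$ containing $\Lambda\cup\{x^\star\}$. Take $\lfloor n/m\rfloor$ samples at each of the $m=\lceil\log^2n\rceil$ Chebyshev nodes $x_1,\dots,x_m$ of $\Lambda$. Let $\hat p_k$ be the frequency of label $j$ at $x_k$. Minimize
$$\sum_{k=1}^m|g(x_k)-\hat p_k\,h(x_k)|^2+\frac{m^2}{n}\Big(\|g\|_{L^2(U)}^2+\|h\|_{L^2(U)}^2\Big)\tag{2}$$
over holomorphic $g,h$ on $U$ with $h(x^\star)=1$. Output the point of $[0,1]$ nearest to $g(x^\star)$.

The minimizer is a combination of Bergman kernels of $U$ at the nodes and at $x^\star$. So (2) is a least-squares problem in $2m+1$ unknowns.

**Theorem 1** (Exact extrapolation exponent). *For every profile $\delta$, every $C\ge4$ and every $x^\star>b$,*
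$$\mathcal R_n(x^\star)=n^{-\alpha(x^\star)/2+o(1)}.$$
*More precisely, fix $\varepsilon>0$. The following hold for large $n$, with positive constants $c$ that do not depend on $n$ or on the system.*

*(a) For a set $U$ depending only on $\delta,\Lambda,x^\star,\varepsilon$, the rational ridge estimator has expected error at most $c\,n^{-\alpha/2+\varepsilon}$.*

*(b) Let the loads be independent and uniform on $\Lambda$. With probability at least $1-1/n$, every system in $\mathcal M(\delta,C)$ whose log-likelihood is at least that of the true system minus one has error at most $c\,n^{-\alpha/2+\varepsilon}$ at $x^\star$.*

*(c) Every learner has worst-case expected error at least $c\,n^{-\alpha/2-\varepsilon}$. This remains true if it sees full states and is told a one-parameter family, depending on $n$, that contains the truth.*

The proof is in Supplementary Material B4. Part (b) covers maximum likelihood over any model inside $\mathcal M(\delta,C)$ that contains the truth. The model may be unidentifiable and may have more parameters than there are samples. The statement concerns the likelihood reached, and does not assert that a particular optimizer reaches it.

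## 5 Results

We now evaluate the theorem for the two basic profiles.

### 5.1 Relaxation Known Only at the Training Loads

Let $D(x\|y)=x\log(x/y)-x+y$, the relative entropy rate between Poisson streams of rates $x$ and $y$.

**Theorem 2** (Extrapolation horizon). *Let $J=\Lambda$ and $\delta\equiv\delta_0$ on $J$. Let $x_+>b$ solve $D(x_+\|b)=\delta_0$.*

*(a) If $x^\star<x_+$, then $\alpha(x^\star)>0$, so $\mathcal R_n(x^\star)$ decays polynomially.*

*(b) If $x^\star=x_+$, then $\mathcal R_n(x^\star)=n^{-o(1)}$.*

*(c) If $x^\star>x_+$, then $\inf_n\mathcal R_n(x^\star)>0$.*

The proof is in Supplementary Material B5. The threshold has an informal reading. A stream of rate $b$ imitates rate $x^\star$ for a time $t$ with probability about $e^{-tD(x^\star\|b)}$, while the system forgets its past like $e^{-\delta_0t}$. Extrapolation works when forgetting is the faster of the two.

As an illustration, the fast-mixing M/M/1/20 queue of Gao et al. has spectral gap about $1.7$ at its highest training load $b=15$. These values give $x_+\approx22.7$. Their test loads range from $31$ to $60$. A guarantee at those loads therefore needs more than this relaxation bound, such as the parametric form or the small size of the queue.

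### 5.2 Relaxation Known at All Loads

**Corollary 1.** *Let $\delta\equiv\delta_0$ on $J=(0,\infty)$, and put $s(x)=\cosh\big(\pi\sqrt{x/(2\delta_0)}\big)$. Then*
$$\alpha(x^\star)=\frac{\mathcal I(s(x^\star))}{\mathcal I(s(b))},\qquad \mathcal I(s)=\int_s^\infty\frac{dt}{\sqrt{(t^2-s(a)^2)(t^2-s(b)^2)}}.$$
*In particular, $\alpha(x^\star)\sim c\,\exp\big(-\pi\sqrt{x^\star/(2\delta_0)}\big)$ as $x^\star\to\infty$.*

Here every load can be predicted. Accuracy $\epsilon$ takes $\epsilon^{-2/\alpha+o(1)}$ samples, and the power $2/\alpha$ grows exponentially in the square root of the number of arrivals per relaxation time.

## 6 Conclusions

Over geometrically ergodic chains with Poisson input, the relaxation profile determines the minimax exponent of extrapolation in the load. The number of states, the number of parameters and the prefactor $C$ do not enter it. When relaxation is known only under light load, prediction is possible up to an explicit horizon and impossible beyond it.

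These results identify exponents, and the constants in the proofs are large. Practical finite-sample bounds and several independently varying arrival streams remain to be treated.

## References

- Baccelli, F.; Schmidt, V. 1996. Taylor series expansions for Poisson-driven (max,+)-linear systems. *Ann. Appl. Probab.* 6.
- Bernstein, G.; Sheldon, D. 2016. Consistently estimating Markov chains with noisy aggregate data. *AISTATS*.
- Blom, K.; Thiele, U. 2026. Stationary invariants of perturbed Markov networks. arXiv:2612.26561.
- Demanet, L.; Townsend, A. 2019. Stable extrapolation of analytic functions. *Found. Comput. Math.* 19.
- Dvoretzky, A.; Motzkin, T. 1947. A problem of arrangements. *Duke Math. J.* 14.
- *Extrapolation beyond overlap: Minimax risk and model sensitivity.* arXiv:2612.45279.
- Ferré, D.; Hervé, L.; Ledoux, J. 2013. Regular perturbation of V-geometrically ergodic Markov chains. *J. Appl. Probab.* 50.
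- Gao, J.; Zahran, M. A.; Sheoran, A.; Fahmy, S.; Ribeiro, B. 2020. Infinity learning: Learning Markov chains from aggregate steady-state observations. *AAAI*.
- Gong, W.-B.; Nananukul, S.; Yan, A. 1995. Padé approximation for stochastic discrete-event systems. *IEEE Trans. Automat. Control* 40.
- Hairer, M.; Mattingly, J. 2011. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*.
- Kartashov, N. V. 1996. *Strong Stable Markov Chains*. VSP.
- Kumar, R.; Tomkins, A.; Vassilvitskii, S.; Vee, E. 2015. Inverting a steady-state. *WSDM*.
- Levy, E. C. 1959. Complex-curve fitting. *IRE Trans. Automat. Control* 4.
- Miller, K. 1970. Stabilized numerical analytic prolongation with poles. *SIAM J. Appl. Math.* 18.
- Nacu, Ş.; Peres, Y. 2005. Fast simulation of new coins from old. *Ann. Appl. Probab.* 15.
- Ransford, T. 1995. *Potential Theory in the Complex Plane*. Cambridge University Press.
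- Reiman, M. I.; Simon, B. 1989. Open queueing systems in light traffic. *Math. Oper. Res.* 14.
- Rudolf, D.; Schweizer, N. 2018. Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli* 24.
- Trefethen, L. N. 2019. *Approximation Theory and Approximation Practice*, extended edition. SIAM.
- Trefethen, L. N. 2020. Quantifying the ill-conditioning of analytic continuation. *BIT* 60.
- Wong, W. H.; Shen, X. 1995. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23.
- Zazanis, M. A. 1992. Analyticity of Poisson-driven stochastic systems. *Adv. Appl. Probab.* 24.

# Supplementary Material

## A1: Queues with Arbitrary Buffers

Consider M/M/1/$K$ with service rate $\mu>b$. Choose $\beta\in(1,\mu/b)$ and set
$$V_i=\beta^i,\qquad J=(0,b],\qquad\delta(y)=(\beta-1)(\mu/\beta-y).$$
For $y\in J$ we have $(Q(y)V)_i\le-\delta(y)V_i$ at every $i\ge1$, and $\pi_yV\le C_0:=(1-\beta b/\mu)^{-1}$.

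Two copies driven by the same events stay ordered, and they have merged once the upper one empties. Hence
$$\sum_k|P_y^t(i,k)-P_y^t(j,k)|V_k\le2(V_i+V_j)e^{-\delta(y)t}.$$
Averaging over $j\sim\pi_y$ gives (1) with $C=2+2C_0$, for every $K$.

## A2: A Pole inside the Domain

Take two states. An arrival flips the state, and in addition state $1$ moves to state $0$ at rate $a$. Then (1) holds with $V\equiv1$ and $\delta\equiv2a$ on $J=\Lambda$. The steady state $\pi_x(1)=x/(2x+a)$ has a pole at $-a/2$. This point lies in $\Omega$, since $\psi(a/2)\le a-\delta(a)=-a$.

## B1: Properties of the Domain

On a line, the convex envelope of a function is the infimum over two-point combinations. So $\psi(e^s)=\inf_{s'>s}\chi(s')$, where $\chi$ is the convex envelope of $e^s-\delta(e^s)$. Thus $\psi$ is nondecreasing, convex in $\log r$, and continuous on $[0,\infty)$. Moreover,
$$r-\bar\delta\le\psi(r)\le r-\delta(r)\qquad(r>0).$$
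The first bound follows from the AM–GM inequality. For the second, take $u=r$, $v=r+1$ and $\sigma\to1$. In particular, $\Omega$ is open and contains $\Lambda$.

For an open set $U$, let $\alpha_U$ be the probability that Brownian motion from $x^\star$ hits $\Lambda$ before leaving $U$.

**Lemma 1.** *Let $\varepsilon>0$.*

*(i) If $\alpha>0$, there is a bounded open $U_0\supset\Lambda\cup\{x^\star\}$ with $\overline{U_0}\subset\Omega$ and $\alpha_{U_0}>\alpha-\varepsilon$.*

*(ii) Put $\Gamma_\kappa=\{z:|z|\le1/\kappa,\ \operatorname{Re}z+2\kappa\le\psi(|z|)\}$. For small $\kappa>0$, its complement $U_\kappa$ in the Riemann sphere is conformally a disc, contains $[0,\infty]$, and satisfies $\alpha_{U_\kappa}<\alpha+\varepsilon$.*

*Proof.* (i) Exhaust $\Omega$ by relatively compact open sets. A path that reaches $\Lambda$ within $\Omega$ lies in one of them.

(ii) The set $\Gamma_\kappa$ misses $[0,\infty]$, since $\psi(r)\le r$. Its intersection with a circle $|z|=r$ is empty or an arc centered at $-r$. Since $\psi(r)+r$ is increasing, the intersection is nonempty for an interval of radii, and this interval is nondegenerate for small $\kappa$. So $\Gamma_\kappa$ is a nondegenerate continuum with connected complement, and the Riemann mapping theorem applies.

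As $\kappa\downarrow0$, the sets $\Gamma_\kappa$ increase to $O=\{\operatorname{Re}z<\psi(|z|)\}$. Hence $\alpha_{U_\kappa}$ decreases to the probability of reaching $\Lambda$ without visiting $O$.

Each $\zeta\notin\Omega$ is the endpoint of an arc that otherwise lies in $O$: rotate $\zeta$ toward the negative axis, or move it left if $\zeta\le0$. Brownian motion from $\zeta$ hits this arc at arbitrarily small positive times, because a continuum is non-thin at each of its points (Ransford 1995, Section 3.8). By the strong Markov property, a path that leaves $\Omega$ almost surely enters $O$ at once. The limit is therefore $\alpha$. ∎

## B2: Proof of Proposition 1

All constants depend only on $K,\delta,C,a$.

**Step 1: Splitting the transition matrix.** As in Doeblin's approach to quasi-compactness, we separate a part of small norm from a part with bounded density.

By compactness, there are $\eta\in(0,1)$ and finitely many triples $(u,v,\sigma)$ such that each $z\in K$ has a triple with
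$$|z|\le(1-\eta)u^\sigma v^{1-\sigma},\qquad \operatorname{Re}z\ge\sigma(u-\delta(u))+(1-\sigma)(v-\delta(v))+\eta.\tag{3}$$
Put $V^{(y)}=V$ for $y\in J$, and $V^{(y)}\equiv1$ otherwise. Attach to $z$ the weight
$$W=(V^{(u)})^\sigma(V^{(v)})^{1-\sigma}=V^s .$$
Here $s\in(0,1]$, because $s=0$ would give $\operatorname{Re}z>|z|$ by (3). Let $\mathcal Y$ be the finite set of loads in $J$ that occur in the triples. Let $\nu$ be the average of $\pi_y$ over $y\in\mathcal Y$. Then $\nu W\le C$.

Choose $T>0$ with $Ce^{-\eta T}/\eta\le1/4$. Conditioning on the number of arrivals gives, for all complex $z$,
$$P(z):=e^{TQ(z)}=\sum_{k\ge0}w_k(z)M_k,\qquad w_k(z)=e^{-zT}\frac{(zT)^k}{k!}.\tag{4}$$
Here $M_k$ is the average of $e^{t_1A}Re^{(t_2-t_1)A}\cdots Re^{(T-t_k)A}$ over $0<t_1<\dots<t_k<T$. It is stochastic and does not depend on $z$.

Choose $N$ with $2Ce^{\bar\delta T}\sum_{k>N}(1-\eta)^k\le1/4$. Define
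$$D_k(i,j)=\min\Big\{M_k(i,j),\ \sum_{y\in\mathcal Y}\frac{\pi_y(j)}{w_k(y)}\Big\}\quad(k\le N),\qquad D_k=0\quad(k>N),$$
and put $E_k=M_k-D_k\ge0$.

For $y\in\mathcal Y$, equation (4) gives $w_k(y)M_k\le P_y^T$ entrywise. Hence $w_k(y)E_k\le|P_y^T-\mathbf 1\pi_y|$ entrywise when $k\le N$. By (1),
$$\|E_k\|_{V^{(y)}}\le\frac{Ce^{-\delta(y)T}}{w_k(y)}\quad(k\le N),\qquad\|E_k\|_{V^{(y)}}\le\frac{2C}{w_k(y)}\quad(k>N).$$
These bounds also hold for $y\notin J$, where the left sides are at most $1$.

Hölder's inequality gives $\|E_k\|_W\le\|E_k\|_{V^{(u)}}^\sigma\|E_k\|_{V^{(v)}}^{1-\sigma}$. With (3), this yields
$$|w_k(z)|\,\|E_k\|_W\le\begin{cases}Ce^{-\eta T}(1-\eta)^k,&k\le N,\\ 2Ce^{\bar\delta T}(1-\eta)^k,&k>N.\end{cases}$$
The entire functions $E(z)=\sum_kw_k(z)E_k$ and $D(z)=\sum_kw_k(z)D_k$ therefore satisfy, on $K$,
$$P(z)=E(z)+D(z),\qquad\|E(z)\|_W\le\tfrac12,\qquad|D(z)_{ij}|\le L\nu_j,\tag{5}$$
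for a constant $L\ge1$. The weight $W$ varies with $z$, but the functions $E$ and $D$ do not depend on it.

**Step 2: Determinants.** We use Fredholm's classical estimate. If $|G_{ij}|\le L'W_i\nu_j$, then
$$|\det(I+G)|\le\sum_{k\ge0}\frac{k^{k/2}(L'C)^k}{k!}<\infty.\tag{6}$$
Indeed, Hadamard's inequality bounds the principal minor on a $k$-set $X$ by $k^{k/2}\prod_{i\in X}L'W_i\nu_i$. Sum over $X$ and use $\nu W\le C$.

Let $\varphi$ be the indicator vector of the given label. Put
$$G=(I-E)^{-1}(D-\mathbf 1\nu),\qquad\tilde\varphi=(I-E)^{-1}\varphi,$$
$$h=\det(I-G),\qquad g=\det(I-G+\tilde\varphi\nu)-h.$$
These are holomorphic near $K$. By (5), $|G_{ij}|\le2(L+1)W_i\nu_j$ and $|\tilde\varphi|\le2W$. So (6) bounds $g$ and $h$ on $K$.

Let $x\in K$ be real with $x\ge a$, and put
$$H=I-P(x)+\mathbf 1\nu=(I-E)(I-G).$$
Step 3 shows that $H$ is invertible, with $\|H^{-1}\|_W$ bounded by a constant. Since $\pi_xH=\nu$, the matrix determinant lemma gives
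$$\pi_x\varphi=\nu(I-G)^{-1}\tilde\varphi=g(x)/h(x).$$
Also $(I-G)^{-1}=I+H^{-1}(D-\mathbf 1\nu)$. Applying (6) to this matrix bounds $1/|h(x)|$.

**Step 3: Mixing at the load $x$.** We follow the proof of Harris' theorem by Hairer and Mattingly (2011). Write $P=P(x)$ and $L_1=LC$. By (5), $PW\le W/2+L_1$. Hence $\pi_xW\le2L_1$, and $P^kW\le W/2+2L_1$ for all $k\ge1$.

Fix $k\ge1$ with $C(16L_1)^{1/s}e^{-\delta(a)kT}\le1/2$. If $W_i+W_j\le16L_1$, then by (1), rows $i$ and $j$ of $P_a^{kT}$ have common mass at least $1/2$. Since $x\ge a$, equation (4) gives $P^k\ge e^{-(x-a)kT}P_a^{kT}$. So the same rows of $P^k$ have common mass at least a constant $c_0\in(0,1/2]$.

Let $\beta=c_0/(8L_1)$ and $\rho(i,j)=\mathbf 1\{i\ne j\}\,(1+\beta(W_i+W_j))$. Couple one step of $P^k$ maximally from $i\neq j$.

- If $W_i+W_j\le16L_1$, the expected new value of $\rho$ is at most $1-c_0/2+\frac12\beta(W_i+W_j)$.
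- Otherwise it is at most $1+\frac34\beta(W_i+W_j)$, and $\beta(W_i+W_j)>2c_0$.

In both cases it is at most $(1-c_0/4)\rho(i,j)$. Iterating and averaging over $j\sim\pi_x$ gives $\|P^{km}-\mathbf 1\pi_x\|_W\le c(1-c_0/4)^m$.

All powers of $P$ have norm at most $1+2L_1$. Therefore $Z=\sum_{m\ge0}(P^m-\mathbf 1\pi_x)$ has bounded norm. Direct multiplication shows that $H^{-1}=(I-\mathbf 1\nu)Z+\mathbf 1\pi_x$, which has bounded norm too. ∎

## B3: Proof of Proposition 2

A *restart chain* has one idle state $o$ and finitely many active states. It is driven by three independent Poisson streams: arrivals at rate $x$, *ticks* at rate $\gamma$, and *restarts* at rate $\kappa$. Arrivals and ticks act by stochastic matrices $R$ and $R'$ that fix $o$. A restart draws the state from a fixed law $\nu_0$. The rate matrix has the form $A+x(R-I)$.

**Lemma 2.** *Let $V\ge1$ equal $1$ at $o$ and on the support of $\nu_0$, and let $\tilde V=V\mathbf 1_{\rm active}$. Suppose that*
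$$yR\tilde V+\gamma R'\tilde V\le(y+\gamma-\delta(y))\tilde V\qquad(y\in J).\tag{7}$$
*Then the chain satisfies (1) with $C=4$, and $\pi_y\tilde V\le\kappa/(\kappa+\delta(y))$ for $y\in J$.*

*Proof.* Let $S^t$ be the semigroup at load $y$ without restarts. By (7), $S^t\tilde V\le e^{-\delta(y)t}\tilde V$. The formula $\pi_y=\int_0^\infty\kappa e^{-\kappa t}\nu_0S^t\,dt$ gives the bound on $\pi_y\tilde V$, and hence $\pi_yV\le2$.

Next, $P_y^t(i,\cdot)-P_y^t(o,\cdot)=e^{-\kappa t}(S^t(i,\cdot)-S^t(o,\cdot))$. Its $V$-weighted $\ell^1$ norm is at most $2e^{-\delta(y)t}\tilde V_i$. Subtract the same expression averaged over $i\sim\pi_y$. This bounds the weighted norm of $P_y^t(i,\cdot)-\pi_y$ by $4V_ie^{-\delta(y)t}$. ∎

**Step 1: A nearly extremal function.** By Lemma 1(ii), fix $\kappa$ with $\alpha_{U_\kappa}<\alpha+\varepsilon$. The Green function of $U_\kappa$ is $\mathsf g(z,y)=-\log|\phi_y(z)|$, where $\phi_y$ is a Riemann map onto the unit disc that vanishes at $y$.

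The probability of hitting $\Lambda$ before $\Gamma_\kappa$ is the Green equilibrium potential $\int\mathsf g(z,y)\,d\mu(y)$ of a finite measure $\mu$ on $\Lambda$. It equals $1$ on $\Lambda$ and $\alpha_{U_\kappa}$ at $x^\star$. By Dini's theorem, the potentials of the continuous kernels $\min(\mathsf g,M)$ tend to $1$ uniformly on $\Lambda$ as $M\to\infty$.

Fix a large $M$, and approximate $\mu$ weakly by finitely many equal point masses at points $y_i\in\Lambda$. The product $F=\prod_i\phi_{y_i}$, multiplied by a unimodular constant, then satisfies for some $\lambda>0$
$$|F|<1\text{ on }U_\kappa,\qquad|F|\le e^{-\lambda}\text{ on }\Lambda,\qquad F(x^\star)\ge e^{-(\alpha+\varepsilon)\lambda}.\tag{8}$$

**Step 2: Expanding $F^l$ in event probabilities.** For $\gamma>\max(2\bar\delta,1/\kappa)$ put
$$p(z)=\frac z{z+\gamma+\kappa},\qquad q(z)=\frac\gamma{z+\gamma+\kappa},\qquad B_{km}=\sup_{y>0}\frac{y^k\gamma^m}{(y+\gamma-\delta(y))^{N}}.$$
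Here and below, $k,m\ge0$ are integers and $N=k+m$.

*Claim.* For large $\gamma$, every $z\in\Gamma_\kappa$ has a pair $(k,m)$ with $|p(z)^kq(z)^m|>B_{km}$.

To prove it, fix $\zeta\in\Gamma_\kappa$. Let $\tau\ge0$ be the slope of a supporting line of $s\mapsto\psi(e^s)$ at $\log|\zeta|$. Then $y-\delta(y)\ge\psi(|\zeta|)+\tau\log(y/|\zeta|)$ for all $y>0$. Take $(k,t)=(1,1/\tau)$ if $\tau>0$, and $(k,t)=(0,1)$ otherwise. It follows that
$$\sup_{y>0}y^ke^{-t(y-\delta(y))}\le|\zeta|^ke^{-t\psi(|\zeta|)}<|\zeta|^ke^{-t(\operatorname{Re}\zeta+\kappa)}.\tag{9}$$

Let $m=\lceil\gamma t\rceil$ and $\gamma\to\infty$. Then $\gamma^k|p(z)^kq(z)^m|\to|z|^ke^{-t(\operatorname{Re}z+\kappa)}$ locally uniformly. Also $\gamma^kB_{km}$ tends to the left side of (9). Indeed, the convergence is uniform for bounded $y$, and large $y$ are controlled by $(1+w/\gamma)^N\ge(1+wt/2)^2$, valid for $w\ge0$ and $\gamma\ge2/t$. So the claim holds in a fixed neighborhood of $\zeta$ for all large $\gamma$. Compactness of $\Gamma_\kappa$ completes its proof.

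Fix such a $\gamma$. Let $\mathcal A$ be the space of functions $\sum c_{km}p^kq^m$ on $(0,\infty)$ with
$$\sum|c_{km}|(N+1)^2B_{km}<\infty,$$
normed by the infimum of this sum over all representations. The weights are submultiplicative, and $p^kq^m\le B_{km}$ on $(0,\infty)$. So $\mathcal A$ is the quotient of a weighted $\ell^1$ algebra by a closed ideal. It is a commutative unital Banach algebra, and point evaluations are characters.

Since $B_{jk,jm}=B_{km}^j$, the spectral radius of $p^kq^m$ is at most $B_{km}$. Also $q=\gamma(1-p)/(\gamma+\kappa)$. By the claim and the spectral mapping theorem, the spectrum of $p$ misses $p(\Gamma_\kappa)$.

Hence $F\circ p^{-1}$ is holomorphic near this spectrum, with modulus less than $1$. The holomorphic functional calculus shows that $F\in\mathcal A$, with spectral radius less than $1$. Thus $\|F^l\|_{\mathcal A}\to0$.

Take a series for $F^l$ of nearly minimal norm. Remove its constant term using $1=p+(1+\kappa/\gamma)q$, which costs a bounded factor. Then take real parts and truncate. For large $l$, by (8), this gives a finite real sum $G=\sum_{N\ge1}c_{km}p^kq^m$ with
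$$\sum|c_{km}|(N+1)^2B_{km}\le1,\qquad|G|\le2e^{-\lambda l}\text{ on }\Lambda,\qquad G(x^\star)\ge\tfrac12e^{-(\alpha+\varepsilon)\lambda l}.\tag{10}$$

**Step 3: A Lyapunov function for each term.** Fix $(k,m)$ with $N\ge1$, and use the convention $0^0=1$. Put $B^0=(k/N)^k(m/N)^m$. Then $B^0\le B_{km}$, because $\delta\ge0$.

We find $\beta,\vartheta\ge0$ and $s\in(0,1]$, depending on $(k,m)$, such that
$$\beta^k\vartheta^m=1,\qquad s(y\beta+\gamma\vartheta)\le y+\gamma-\delta(y)\quad(y\in J),\qquad s^N\ge B^0/B_{km}.\tag{11}$$
Consider the closure of
$$\{t(y,\gamma):\ y\in J,\ t\ge0,\ t(y+\gamma-\delta(y))\le1\}.$$
It is compact, and it is convex because $\delta$ is concave on $J$. Let $(\xi_1,\xi_2)$ maximize $\xi_1^k\xi_2^m$ on it. The maximum lies in $(0,B_{km}]$.

Put $\beta_0=k/(N\xi_1)$ and $\vartheta_0=m/(N\xi_2)$, each read as zero if its numerator is zero. First-order optimality gives $y\beta_0+\gamma\vartheta_0\le y+\gamma-\delta(y)$ on $J$. With $s_0=(\beta_0^k\vartheta_0^m)^{1/N}$, the choices $\beta=\beta_0/s_0$, $\vartheta=\vartheta_0/s_0$ and $s=\min(1,s_0)$ satisfy (11).

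Give a word in the letters *arrival* and *tick* the value $\beta^{\#\text{arrivals}}\vartheta^{\#\text{ticks}}$. Call a word with $k$ arrivals and $m$ ticks *good* if all its prefixes have value at least $1$. Every word with these counts has a good cyclic shift: start just after a prefix of least value. This is the cycle argument of Dvoretzky and Motzkin (1947).

The number $n_{km}$ of good words is therefore at least $\binom Nk/N$. Also $\binom NkB^0\ge1/(N+1)$, since $k$ is a mode of the Binomial$(N,k/N)$ law. Hence $n_{km}s^N\ge1/((N+1)^2B_{km})$. By (10), the numbers
$$v_{km}=|c_{km}|/(n_{km}s^N)$$
sum to at most $1$.

**Step 4: The chain.** The active states are $\oplus$, $\ominus$, and the triples $(k,m,w)$, where $c_{km}\ne0$ and $w$ is a proper prefix of a good word. The moves are as follows.

- A restart leads to $\oplus$ or $\ominus$ with probability $1/3$ each, to $(k,m,\emptyset)$ with probability $v_{km}/3$, and otherwise to $o$.
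- At $(k,m,w)$, an arrival or tick is appended to $w$. If the result is a prefix of a good word, it is kept with probability $s$. In all other cases the chain moves to $o$.
- If the kept word is complete, the chain moves at that same event to $\oplus$ with probability $(1+\theta\operatorname{sgn}c_{km})/2$, and otherwise to $\ominus$.
- From $\oplus$ or $\ominus$, an arrival or tick leads to $o$.

Let $V(k,m,w)$ be the value of $w$, and let $V=1$ at the other states. Then (11) gives (7), so Lemma 2 places the chain in $\mathcal M(\delta,4)$. Give $\oplus$ label $2$ and all other states label $1$.

Put $r=\kappa/(x+\gamma+\kappa)$ and $G_+=\sum|c_{km}|p^kq^m\ge|G|$. Conditioning on the events since the last restart gives
$$\pi_x^\theta(\oplus)=\frac r3\Big(1+\frac{G_+(x)+\theta G(x)}2\Big),\qquad\pi_x^\theta(\ominus)=\frac r3\Big(1+\frac{G_+(x)-\theta G(x)}2\Big).$$
No other stationary probability depends on $\theta$, since $\oplus$ and $\ominus$ have the same outgoing moves.

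Thus $f_2^{+1}-f_2^{-1}=rG/3$. Bounding relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}(\pi_y^{+1}\|\pi_y^{-1})\le\tfrac23\,r\,G(y)^2\le G(y)^2.$$
The proposition now follows from (10). ∎

## B4: Proof of Theorem 1

Parts (a) and (b) are trivial if $\alpha=0$. Otherwise take $U_0$ from Lemma 1(i), and a bounded open $U$ with $\overline{U_0}\subset U$ and $\overline U\subset\Omega$. Apply Proposition 1 with $K=\overline U$.

We use two classical facts about a bounded holomorphic function $\Phi$ on $U$. The first is the two-constants theorem (Ransford 1995, Section 4.3): with $\alpha_0=\alpha_{U_0}>\alpha-\varepsilon$,
$$|\Phi(x^\star)|\le\big(\sup_\Lambda|\Phi|\big)^{\alpha_0}\big(\sup_{U_0}|\Phi|\big)^{1-\alpha_0}.\tag{12}$$
The second is Bernstein's theorem: a function holomorphic and bounded by $1$ on a fixed neighborhood of $\Lambda$ is within $c\varrho^m$ on $\Lambda$ of a polynomial of degree less than $m$, for a fixed $\varrho<1$. Since Chebyshev interpolation has Lebesgue constant $O(\log m)$ (Trefethen 2019), it follows that
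$$\sup_\Lambda|\Phi|\le c\log m\,\Big(\max_k|\Phi(x_k)|+\varrho^m\sup_{U_0}|\Phi|\Big).\tag{13}$$

**(a)** Write $f_j=g_0/h_0$ as in Proposition 1, rescaled so that $h_0(x^\star)=1$. Both functions remain bounded by a constant. Put
$$\tau=m^2/n,\qquad Z=1+\tau^{-1}\sum_k(\hat p_k-f_j(x_k))^2.$$
Then $\mathbb EZ\le2$.

The objective (2) at $(g_0,h_0)$ is at most $c\tau Z$. So the minimizer $(g,h)$ has residuals at most $c\sqrt{\tau Z}$ and $L^2(U)$ norms at most $c\sqrt Z$. By the mean value property, $|g|,|h|\le c\sqrt Z$ on $U_0$.

Let $\Phi=gh_0-g_0h$. On $U_0$ we have $|\Phi|\le cZ$. At the nodes,
$$|\Phi(x_k)|=|h_0(x_k)|\,|g(x_k)-f_j(x_k)h(x_k)|\le c\sqrt\tau\,Z.$$
Since $\varrho^m\le\sqrt\tau$ for large $n$, (12) and (13) give
$$|g(x^\star)-f_j(x^\star)|=|\Phi(x^\star)|\le cZ(\sqrt\tau\log m)^{\alpha_0}.$$
Take expectations and sum over the $d$ labels.

**(b)** We use the standard bracketing argument (Wong and Shen 1995). By Proposition 1 and Cauchy's estimate, $|h|$ is bounded below on a fixed complex neighborhood of $\Lambda$. So all the functions $f_j$ of the class are holomorphic and uniformly bounded there. Each is within $1/(4n)$ on $\Lambda$ of a polynomial of degree $O(\log n)$.

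Rounding Chebyshev coefficients partitions the class into $\exp(O(\log^2n))$ cells of diameter at most $1/n$, in the uniform norm over loads in $\Lambda$ and labels. Choose $f^\circ$ in each cell and set $u_j=f_j^\circ+1/n$. Every $f'$ in the cell satisfies $f'_j\le u_j\le f'_j+2/n$.

Let $f$ be the truth, and put $H^2=\mathbb E\sum_j\big(\sqrt{u_j(X_1)}-\sqrt{f_j(X_1)}\big)^2$. Then
$$\mathbb E\sqrt{u_{Y_1}(X_1)/f_{Y_1}(X_1)}\le1+\frac d{2n}-\frac{H^2}2.$$
If the cell contains a system that meets the likelihood condition, then $\prod_i\sqrt{u_{Y_i}(X_i)/f_{Y_i}(X_i)}\ge e^{-1/2}$. By Markov's inequality, this has probability at most $e^{(d+1-nH^2)/2}$.

By a union bound, with probability at least $1-1/n$, all such cells have $H^2\le c\log^2n/n$. On this event, every qualifying system $f'$ satisfies $\|f'_j-f_j\|_2\le c\log n/\sqrt n$, where the norm refers to the uniform law on $\Lambda$.

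A polynomial of degree $k$ has supremum on $\Lambda$ at most $k+1$ times this norm, as its Legendre expansion shows. Hence
$$\sup_\Lambda|f'_j-f_j|\le c\log^2n/\sqrt n.$$
Write $f_j=g_0/h_0$ and $f'_j=g_1/h_1$ by Proposition 1. Apply (12) to $g_1h_0-g_0h_1$, and divide by $|h_0(x^\star)h_1(x^\star)|$, which is bounded below. The error at $x^\star$ is at most $c(\log^2n/\sqrt n)^{\alpha_0}$.

**(c)** In Proposition 2, take the least $l$ with $4ne^{-2\lambda l}\le1/2$. By the chain rule, under any adaptive design, the laws of the fully observed data for $\theta=\pm1$ have relative entropy at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Le Cam's two-point bound then gives a worst-case expected error of at least
$$\tfrac14|f_2^{+1}(x^\star)-f_2^{-1}(x^\star)|\ge c\,n^{-(\alpha+\varepsilon)/2}.$$

Parts (a) and (c) together give the stated rate. ∎

## B5: Proofs of Theorem 2 and Corollary 1

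*Proof of Theorem 2.* (a) Let $b\le x<x_+$, and suppose that $\psi(x)=x$. The convex function $\psi(e^s)$ lies below $e^s$ and touches it at $\log x$. Its supporting line there must then be the tangent of $e^s$. This gives
$$\psi(b)\ge x+x\log(b/x)=b-D(x\|b)>b-\delta_0,$$
a contradiction. So the segment $[a,x^\star]$ lies in the open set $\Omega$, and $\alpha>0$.

(b) The function $r\mapsto r-D(x_+\|r)$ is increasing and affine in $\log r$, and it lies below $r-\delta(r)$. Hence $\psi(x_+)=x_+$. So $x_+\notin\Omega$ and $\alpha=0$, and Theorem 1 applies.

(c) Let $\beta=x^\star/b$ and $\vartheta=1-(\delta_0+x^\star-b)/\gamma$. Then
$$y\beta+\gamma\vartheta\le y+\gamma-\delta_0\qquad(y\le b).$$
As $\gamma\to\infty$, the quantity $x^\star\log\beta+\gamma\log\vartheta$ tends to $D(x^\star\|b)-\delta_0>0$. Fix $\gamma$ for which it is positive and $\vartheta>0$.

Assign values to words as in B3. At load $x^\star$, the logarithm of the value is a random walk with positive drift. It stays nonnegative forever with some probability $c_1>0$.

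Consider the restart chain whose active states are the words of length at most $N$ with all prefix values at least $1$. A restart leads to the empty word. An arrival or tick is appended if the result is active, and otherwise leads to $o$. With $V$ equal to the value, (7) holds, so the chain lies in $\mathcal M(\delta,4)$.

Take $\kappa=\delta_0/(2n)$. By Lemma 2, $\pi_y(\text{active})\le1/(2n)$ on $\Lambda$. Take $N$ so large that, at load $x^\star$, at most $N$ events have occurred since the last restart with probability at least $1/2$. This number is independent of the sequence of letters, so $\pi_{x^\star}(\text{active})\ge c_1/2$.

Compare two labelings of this chain. In the first, exactly the active states have label $2$, and $o$ has label $1$. In the second, all states have label $1$. The laws of the data are within total variation $1/2$, while the targets differ by at least $c_1/2$. Hence $\mathcal R_n(x^\star)\ge c_1/8$ for every $n$. ∎

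*Proof of Corollary 1.* Here $\psi(r)=r-\delta_0$. Since $|z|-\operatorname{Re}z=2(\operatorname{Im}\sqrt z)^2$, we have
$$\Omega=\big\{|\operatorname{Im}\sqrt z|<\sqrt{\delta_0/2}\big\}.$$
The function $s$ maps $\Omega$ conformally onto the right half-plane, and maps $\Lambda$ onto $[s(a),s(b)]$.

Continue $\mathcal I$ to the sphere slit along $\pm[s(a),s(b)]$. Its periods are purely imaginary, so $\operatorname{Re}\mathcal I$ is a bounded harmonic function there. It vanishes on the imaginary axis and equals $\mathcal I(s(b))$ on $[s(a),s(b)]$. Therefore $\operatorname{Re}\mathcal I/\mathcal I(s(b))$ is the required harmonic measure. The asymptotic formula follows from $\mathcal I(s)\sim1/s$. ∎
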